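# SPOILING OF LINEAR CODES AND SUBFIELD PHASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manin and Marcolli derive the asymptotic bound from the fact that puncturing and shortening a code sweep out a cone in the plane of parameters. We ask how much more these operations can yield, if the resulting code must keep a fixed fraction of the length and a positive rate. For every asymptotically good sequence of linear codes over $\mathbf F_q$, the supremum of attainable relative distances equals $1-1/Q$, where $Q$ is the order of a subfield. Moreover, every point strictly below the $Q$-ary Gilbert–Varshamov curve is attained. Every subfield occurs, and random codes over it attain nothing above this curve. For unstructured codes, the same supremum can be any number in $(0,1-1/q]$.

**Contents.**

0. Introduction: spoiling domains
1. Diffuse codes
2. Random walks and words of small bias
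3. Critical densities and subfields
4. Spoiling up to the Gilbert–Varshamov bound
5. Limits of spoiling: examples and unsolved problems

## 0. Introduction: spoiling domains

**0.1. Notation.** Fix a prime power $q$. An $[n,k,d]_q$-code has rate $R=k/n$ and relative distance $\delta=d/n$. A *subfield order* is the cardinality of a subfield of $\mathbf F_q$, possibly $q$ itself. Logarithms without a subscript are natural. Put
$$H_Q(\delta)=\delta\log_Q(Q-1)-\delta\log_Q\delta-(1-\delta)\log_Q(1-\delta).$$
The *Gilbert–Varshamov domain* is
$$G_Q=\{(R,\delta)\mid 0\le\delta\le 1-1/Q,\ \ 0\le R\le 1-H_Q(\delta)\}.$$

*Puncturing* deletes some coordinates. *Shortening* keeps the words with prescribed letters at some coordinates, and then deletes these coordinates. For linear codes the prescribed letters are zeros. In [ManMar], 1.1.1, the one-coordinate versions are denoted $C*_i$ and $C(a,i)*_i$. A code obtained by these operations is a *minor* of $C$.

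**0.2. The spoiling domain.** Call a sequence $\mathcal C=(C_i)$ of codes *good* if its lengths $n_i$ tend to infinity and its code points converge to some $P=(R,\delta)$ with $R,\delta>0$.

A point $(R',\delta')$ with $R'>0$, $\delta'\ge0$ is *attained* if, for some $c>0$, infinitely many $C_i$ have a minor of length $\ge cn_i$, rate $\ge R'$ and relative distance $\ge\delta'$. The *spoiling domain* $U(\mathcal C)$ is the closure of the set of attained points. Let $\theta(\mathcal C)$ be the largest value of $\delta'$ on it.

The existence proof for the asymptotic bound ([Man]; [ManMar], Lemma 2.1.1) shows that $U(\mathcal C)$ contains the lower controlling cone of $P$. In particular,
$$\theta(\mathcal C)\ge \delta/(1-R). \tag{0.1}$$
Our main result says that for linear codes this estimate can always be rounded up to the next number of the form $1-1/Q$, with $Q$ a subfield order.

**0.3. Theorem.** *Let $Q$ be a subfield order, and let $\delta>0$ satisfy*
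$$\delta>1-1/Q'\quad\text{for all subfield orders } Q'<Q. \tag{0.2}$$
*Let $0<\delta'<1-1/Q$ and $0<R'<1-H_Q(\delta')$. Then there is $c>0$ with the following property.*

*Every linear code over $\mathbf F_q$ of relative distance $\ge\delta$ and dimension $k\ge 1/c$ has a shortening of dimension $\ge ck$ and relative distance $\ge\delta'$. This shortening has a puncturing of the same dimension, with rate $\ge R'$ and relative distance $\ge\delta'$.*

When $Q$ is the characteristic, (0.2) is vacuous. Over $\mathbf F_{64}$, for example, any fixed positive relative distance can be raised to $0.49$, and relative distance $0.88$ can be raised to $0.98$. Each costs only a constant factor in the dimension.

**0.4. Theorem.** *(i) For every good sequence $\mathcal C$ of linear codes over $\mathbf F_q$, there is a subfield order $Q$ such that*
$$\theta(\mathcal C)=1-1/Q,\qquad U(\mathcal C)\supset G_Q .$$

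*(ii) For every subfield order $Q$ and every $P\in G_Q$ with positive coordinates, some good sequence of linear codes over $\mathbf F_q$ has limit $P$ and satisfies $U(\mathcal C)\subset G_Q$.*

*(iii) Every number in $(0,1-1/q]$ equals $\theta(\mathcal C)$ for some good sequence of unstructured $q$-ary codes.*

Thus good linear sequences fall into finitely many phases, indexed by subfields. We also obtain the best possible replacement for the controlling cone at the following points.

**0.4.1. Corollary.** *Let $P=(R,\delta)$ be the limit of a good linear sequence, and let $Q$ be the least subfield order with $1-1/Q\ge\delta/(1-R)$. The spoiling domain of every good linear sequence with limit $P$ contains $G_Q$. If $P\in G_Q$, one of these domains equals $G_Q$.*

The constant $c$ comes from a compactness argument and is not explicit. We obtain no new estimate of the asymptotic bound itself.

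**0.5. Earlier work.** Following Kashyap [Ka], Nelson and van Zwam [NeZw] showed that every fixed linear code over the prime field is, up to scaling of coordinates, a minor of some member of any good linear sequence. Their proof assumes a structure theorem announced by Geelen, Gerards and Whittle. Such a universality statement cannot hold at proportional length, since a linear code of length $n$ has at most $3^n$ minors.

Guruswami and Mosheiff [GuMo] showed that random puncturings of codes of small bias behave like random linear codes. Chen, Cheng, Li and Mao [CCLM] obtained small bias at constant rate by random shortening, under additional numerical hypotheses such as large distance. Our last step, in §4, uses the same two random operations.

The new work is in §§1–3. It reduces the hypotheses to (0.2), whose thresholds are sharp by Theorem 0.4(ii). To our knowledge, the discreteness of $\theta$ has not been observed before. Borrowed techniques are credited where they are used.

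## 1. Diffuse codes

**1.1. Coordinates as a measure.** Let $C$ be a linear code of dimension $r$, and let $V$ be its dual vector space. Each coordinate is a functional $x\in V$. Denote by $\mu_C$ the law of a uniformly chosen coordinate. For any probability measure $\mu$ on $V$ and any $c\in C$, put
$$z_\mu(c)=\mu\{x\mid x(c)=0\}.$$
For $\mu=\mu_C$ this is the density of zeros of $c$, written $z(c)$.

**1.1.1. Definition.** *A probability measure on $V$ is $\eta$-diffuse if every subspace of dimension $\le(1-\eta)r$ has measure $\le\eta$. The code $C$ is $\eta$-diffuse if $\mu_C$ is.*

This property persists when $\eta$ increases. If $\mu$ is $\eta$-diffuse, then the conditional measure $\mu(\cdot|B)$ is $\eta/\mu(B)$-diffuse.

**1.2. Lemma.** *Let $0<\eta<1$. A linear code of dimension $k\ge1$ and relative distance $\ge\delta>0$ has an $\eta$-diffuse shortening of relative distance $\ge\delta$ and dimension $\ge\eta^{\log(1/\delta)/\eta}k$.*

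**Proof.** If the code is not $\eta$-diffuse, shorten it on all coordinates lying in an offending subspace. The length is multiplied by at most $1-\eta$ and the dimension by at least $\eta$. The minimum distance does not decrease. The code stays nonzero, so its length never falls below $\delta$ times the initial length. Hence there are at most $\log(1/\delta)/\eta$ steps. ∎

A related reduction to highly connected matroids appears in [NeZw], Lemma 3.1.

**1.3. Lemma.** *Let $\mu$ be $\eta$-diffuse, $0<\eta<z\le1$, and $\emptyset\ne\Omega\subset\mathbf F_q^t$. Suppose that every tuple in $Y\subset C^t$ satisfies*
$$\mu\{x\mid (x(c_1),\dots,x(c_t))\in\Omega\}\ge z .$$
*Then*
$$\#Y\le q^{t\eta r}\Big(\frac{\#\Omega}{z-\eta}\Big)^r .$$

**Proof.** We choose linearly independent $x_1,x_2,\dots$ and sets $Y=Y_0\supset Y_1\supset\cdots$ such that $x_1,\dots,x_j$, applied componentwise, are constant on $Y_j$.

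While $j\le(1-\eta)r$, the span of $x_1,\dots,x_j$ has measure $\le\eta$. By averaging, some $x_{j+1}$ outside this span maps at least a fraction $z-\eta$ of $Y_j$ into $\Omega$. It therefore maps at least a fraction $(z-\eta)/\#\Omega$ to one point. Let $Y_{j+1}$ be this part.

We stop with $(1-\eta)r<j\le r$, and then $\#Y_j\le q^{t(r-j)}\le q^{t\eta r}$. ∎

**1.4. Critical densities.** A *diffuse sequence* is a sequence of pairs $(C,\mu)$ in which $r\to\infty$ and $\mu$ is $o(1)$-diffuse. We omit the index. Error terms attached to a set of words are uniform on that set.

Call $z\in(0,1)$ *critical* for such a sequence if there are sets $\Lambda\subset C$ with
$$\#\Lambda\ge z^{-r}e^{-o(r)},\qquad z_\mu(c)\ge z-o(1)\quad(c\in\Lambda). \tag{1.1}$$
This means that Lemma 1.3, with $t=1$ and $\Omega=\{0\}$, is sharp in the exponent.

A word with density of zeros $z$ survives shortening on $s$ random coordinates with probability at most $z^s$. Thus critical densities are the obstacle to removing words of low weight before the dimension is exhausted.

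## 2. Random walks and words of small bias

We first exclude critical densities slightly above $1/q$. For a probability measure $\mu$ on $V$, let $\mu_u$ be the law of the sum of $u$ independent samples. Write $D(\mu\|\lambda)$ for relative entropy.

In 2.1 and 2.2, we fix a probability measure $\lambda$ on $V$ that gives mass at most $\eta\in(0,1)$ to every subspace of dimension $\le m$. Put $\kappa=m/\log(1/\eta)$.

**2.1. Lemma.** *For every probability measure $\mu$ on $V$, every $y\in V$ and $1\le u\le m$,*
$$-\log\mu_u(y)\ge u\log(m/u)-\kappa\,(D(\mu\|\lambda)+1). \tag{2.1}$$

**Proof.** Every set $B$ satisfies $D(\mu\|\lambda)\ge\mu(B)\log(1/\lambda(B))-\log2$. Hence subspaces of dimension $\le m$ have $\mu$-measure at most
$$\rho=(D(\mu\|\lambda)+1)/\log(1/\eta).$$

Sample $x_1,\dots,x_m$ independently from $\mu$. Call $i$ redundant if $x_i$ lies in the span of its predecessors. Given the past, this has probability $\le\rho$. So the number $N$ of redundant indices satisfies $\mathbf E\,2^N\le(1+\rho)^m$.

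The other vectors are linearly independent. A set of indices with sum $y$ is therefore determined by its redundant members. Counting such sets of size $u$ gives $\binom mu\mu_u(y)\le e^{\rho m}$. Now use $\binom mu\ge(m/u)^u$. ∎

Random sampling of this kind is used by Bateman and Katz [BaKa] and by Bloom [Bl]. The next proof follows the idea of [BaKa] that near equality between different additive energies forces structure. It improves the exponent in (2.1).

**2.2. Proposition.** *Assume $\lambda(-x)=\lambda(x)$. Let $s$ be a positive multiple of $8$ with $2s\le m$ and $\kappa\le s/128$. Then*
$$-\log\lambda_s(0)\ge s\Big(\frac{32}{31}\log\frac ms-1\Big).$$

**Proof.** Put $\ell=\log(m/s)$. Sample $x_1,\dots,x_s$ independently from $\lambda$, put $S_u=x_1+\dots+x_u$, and condition on $S_s=0$. This event has positive probability by symmetry. Under the conditioned law, define
$$A(u)=-\mathbf E\log\lambda_u(S_u),\qquad J(u)=A(u)-A(u-1).$$
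Then $A(0)=0$, and we must bound $a:=A(s)/s$ from below. We estimate $A(w)$ from both sides, for $w=s/8$.

*(a) Lower estimate.* Given $S_u=y$, the first $u$ steps have the law $\lambda^{\otimes u}$ conditioned on having sum $y$. Call this law $\Pi$. All its one-step marginals equal
$$\mu(x)=\lambda(x)\lambda_{u-1}(y-x)/\lambda_u(y).$$
Averaging over $y=S_u$ gives
$$\mathbf E\,D(\mu\|\lambda)=\mathbf E\log\frac{\lambda_{u-1}(S_{u-1})}{\lambda_u(S_u)}=J(u).$$
In particular, $A$ is nondecreasing. Since $\Pi$ is supported on tuples with sum $y$,
$$-\log\mu_u(y)\le D(\Pi\|\mu^{\otimes u})=-\log\lambda_u(y)-uD(\mu\|\lambda).$$
Apply (2.1) to this $\mu$ and average:
$$A(u)-uJ(u)\ge u\ell-\kappa(J(u)+1).$$

After division by $u(u-1)$, the left side becomes $A(u-1)/(u-1)-A(u)/u$. Sum over $w<u\le s$. Since $\sum 1/(u-1)\ge\log8>2$, we get
$$\frac{A(w)}w\ge a+2\ell-\frac{\kappa(A(s)+s)}{w^2}\ge\frac a2+2\ell-\frac12. \tag{2.2}$$

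*(b) Upper estimate.* Put $v=s-w$. The law of $S_w$ is $\lambda_w(y)\lambda_v(-y)/\lambda_s(0)$, and $-S_w$ is distributed as $S_v$. By symmetry and Jensen's inequality,
$$\lambda_{2v}(0)=\sum_y\lambda_v(-y)^2\ge\mathbf E\,\frac{\lambda_v(-S_w)\lambda_s(0)}{\lambda_w(S_w)}\ge e^{A(w)-A(v)-A(s)}.$$
Thus $A(w)\le2A(s)+\log\lambda_{2v}(0)$. Apply (2.1) with $\mu=\lambda$ and $u=2v=7s/4$:
$$\frac{A(w)}w\le16a-14\ell+14\log\frac74+\frac1{16}<16a-14\ell+8. \tag{2.3}$$

Together, (2.2) and (2.3) give $31a\ge32\ell-17$. ∎

**2.3. Corollary.** *There is $z_*>1/q$, depending only on $q$, such that no diffuse sequence has a critical density in $(1/q,z_*)$.*

**Proof.** Let $z$ be critical, and suppose that $\beta=(qz-1)/(q-1)$ lies in $(0,1/4)$. Let $\lambda$ be the law of $bx$, where $x\sim\mu$ and $b$ is independent and uniform in $\mathbf F_q^*$. Fix a nontrivial additive character $\psi$ of $\mathbf F_q$. Then
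$$\hat\lambda(c):=\sum_x\lambda(x)\psi(x(c))=\frac{qz_\mu(c)-1}{q-1}.$$
Take $s=8\lfloor\beta r/8\rfloor$. Fourier inversion, (1.1) and the inequality $qz\le e^{q\beta}$ give
$$\lambda_s(0)=q^{-r}\sum_{c\in C}\hat\lambda(c)^s\ge e^{-q\beta r-o(r)}\beta^s.$$

The measures $\lambda$ and $\mu$ agree on subspaces, so Proposition 2.2 eventually applies with $m=\lfloor r/2\rfloor$. Comparing the two estimates yields
$$\frac{32}{31}\log\frac1{2\beta}-1\le q+\log\frac1\beta .$$
This fails for all sufficiently small $\beta$. ∎

## 3. Critical densities and subfields

**3.1. Definition.** *An additive structure of order $h$ on a diffuse sequence consists of additive subgroups $L_x\subset\mathbf F_q$ of order $h$, for $x\in V$, and sets $\Lambda\subset C$, such that*
$$\#\Lambda\ge h^re^{-o(r)},\qquad\mu\{x\mid x(c)\notin L_x\}=o(1)\quad(c\in\Lambda).$$

**3.2. Proposition.** *If $z\in(1/q,1)$ is critical, then $1/z$ is an integer, and some subsequence carries an additive structure of order $1/z$.*

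**Proof.** Take $\Lambda$ as in (1.1), and let $X$ be uniform in $\Lambda$.

*(a) Making coordinates almost pairwise independent.* We use the conditioning argument of [Mon] and [RaTa]. Let $x_1,x_2,\dots$ be independent samples from $\mu$, independent of $X$. Consider the Shannon entropies
$$e_j=H\big(x_{j+1}(X)\mid x_1,\dots,x_{j+1},\,x_1(X),\dots,x_j(X)\big)\in[0,\log q].$$
For some $j\le\sqrt r$ we have $e_j-e_{j+1}\le(\log q)/\sqrt r$.

The values of $x_1,\dots,x_j$ split $\Lambda$ into at most $q^j$ cells. To each cell attach the mutual information of $x(X)$ and $x'(X)$, with $X$ uniform in the cell, averaged over $(x,x')\sim\mu\otimes\mu$. For the cell containing $X$, this quantity has expectation $e_j-e_{j+1}$. So it exceeds $3(\log q)/\sqrt r$ with probability at most $1/3$. Also, this cell has fewer than $q^{-j}\#\Lambda/3$ elements with probability at most $1/3$.

Replace $\Lambda$ by a cell for which neither happens. Then (1.1) still holds. Let $\sigma_x$ be the law of $x(X)$. By Pinsker's inequality,
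$$\mathbf E_{x,x'}\big\|\mathrm{law}(x(X),x'(X))-\sigma_x\otimes\sigma_{x'}\big\|_1=o(1). \tag{3.1}$$

*(b) Localization.* Pass to a subsequence along which the law of $\sigma_x$, for $x\sim\mu$, converges weakly to a measure $\pi$ on the probability simplex. Fix $\sigma\in\mathrm{supp}\,\pi$.

Let $B$ be the set of $x$ for which $\sigma_x$ lies in a small ball around $\sigma$. For each fixed radius, $\liminf\mu(B)>0$. Let the radius tend to zero so slowly that $\nu=\mu(\cdot|B)$ is $o(1)$-diffuse and satisfies (3.1).

Fix $t$, and take $X_1,\dots,X_t$ independent and uniform in $\Lambda$. For all $b_1,\dots,b_t\in\mathbf F_q$,
$$\nu\{x\mid x(X_i)=b_i\text{ for all }i\}\longrightarrow\sigma(b_1)\cdots\sigma(b_t) \tag{3.2}$$
in probability. Indeed, the mean converges by the choice of $B$, and the variance tends to zero by (3.1).

Taking $t=1$ and applying Lemma 1.3 to $\nu$, we see that $\sigma(0)>z$ would contradict the size of $\Lambda$. On the other hand, (1.1) gives $\int\sigma(0)\,d\pi\ge z$. Hence $\sigma(0)=z$ throughout $\mathrm{supp}\,\pi$.

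*(c) Linear combinations remain critical.* Fix $\sigma$ and $\nu$ as above, and coefficients $a_1,\dots,a_t\in\mathbf F_q$. Let $z'$ be the probability that $\sum a_ib_i=0$, where the $b_i$ are independent with law $\sigma$.

By (3.2), there is a set $Y\subset\Lambda^t$ of size $\ge z^{-tr}e^{-o(r)}$ with two properties. Each tuple in $Y$ has common zero set of $\nu$-measure $z^t+o(1)$. Its sum $S=\sum a_iX_i$ has $z_\nu(S)=z'+o(1)$.

Fix one such sum $S$, with zero set $Z$. The common zeros of any tuple with this sum lie in $Z$. Lemma 1.3, applied to $\nu(\cdot|Z)$, bounds the number of these tuples in $Y$ by $(z'/z^t)^re^{o(r)}$. There are therefore at least $(z')^{-r}e^{-o(r)}$ distinct sums. So $z'$, if less than $1$, is critical for $(C,\nu)$.

*(d) Identification of $\sigma$.* Put $\hat\sigma(a)=\sum_b\sigma(b)\psi(ab)$ and
$$E=\{a\ne0\mid\hat\sigma(a)\ne0\},\qquad K=\{a\mid|\hat\sigma(a)|=1\}.$$
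Since $\sigma(0)>0$, the set $K$ is an additive subgroup on which $\hat\sigma=1$.

Suppose $E\not\subset K$. Then $\#E>\#K-1$, so $bE\not\subset K$ for every $b\ne0$. In (c), use $j$ copies of the pair of coefficients $a,-a$ for each $a\in E$. This gives
$$z'=\frac1q+\frac1q\sum_{b\ne0}\ \prod_{a\in E}|\hat\sigma(ab)|^{2j}.$$
The term $b=1$ is positive, and every term tends to zero as $j\to\infty$. For a large fixed $j$, this contradicts Corollary 2.3.

Hence $\hat\sigma$ is the indicator of $K$. Thus $\sigma$ is uniform on a subgroup, whose order is $1/\sigma(0)=1/z$. This holds for every $\sigma\in\mathrm{supp}\,\pi$.

Let $L_x$ be a subgroup of order $1/z$ whose uniform measure is closest to $\sigma_x$. Then $\mathbf E_x\sigma_x(L_x)\to1$. By Markov's inequality, at least half of $\Lambda$ satisfies the condition of Definition 3.1. ∎

**3.3. Proposition.** *If a diffuse sequence carries an additive structure of order $h_0>1$, then some subsequence carries one whose order is a subfield order $h\le h_0$.*

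**Proof.** Among all subsequences, choose a structure of least order $h>1$. Pass to a further subsequence and change $L_x$ on a set of measure $o(1)$. We may then assume that $L_x$ takes values in a fixed list $L^1,\dots,L^l$, each on a set $B_j$ whose measure is bounded away from zero.

Fix $a\ne0$, and choose $j$ maximizing $h'=\#(L^j\cap aL^j)$. For $c,c'\in\Lambda$, the word $c+ac'$ takes values in $L^j+aL^j$ on almost all of $B_j$. This group has order $h^2/h'$. By Lemma 1.3 for $\mu(\cdot|B_j)$, there are at most $(h^2/h')^re^{o(r)}$ such words.

Consequently, at least $(h')^re^{-o(r)}$ pairs $(c,c')$ give the same word. Fix one of them, $(c_0,c_0')$. The words
$$c-c_0=a(c_0'-c')$$
are distinct, and each takes values in $L_x\cap aL_x$ outside a set of measure $o(1)$. Lemma 1.3, applied to these words on each $B_i$, gives $\#(L^i\cap aL^i)\ge h'$. So all these intersections have order $h'$, and we have found an additive structure of order $h'$. By minimality, $h'=1$ or $h'=h$.

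Thus $L=L^1$ satisfies $L\cap aL\in\{0,L\}$ for every $a\ne0$. Rescale $L$ so that $1\in L$. A nonzero $a\in L$ lies in $L\cap aL$, so $aL=L$. Therefore $L$ is a subfield. ∎

**3.4. Theorem.** *Let $Q$ and $\delta>0$ satisfy (0.2), and let $1/Q<z_0\le1-\delta$. There are $\gamma,\eta_0\in(0,1)$ such that every $\eta_0$-diffuse linear code of dimension $r\ge1/\eta_0$ and relative distance $\ge\delta$ satisfies*
$$\#\{c\mid z(c)\ge z\}\le z^{-r}e^{-\gamma r}\qquad(z_0\le z\le1-\delta).$$

**Proof.** Otherwise, take counterexamples with $\gamma=\eta_0=1/i$. A subsequence is a diffuse sequence with a critical density $z\in[z_0,1-\delta]$. Propositions 3.2 and 3.3 give an additive structure whose order is a subfield order $h\le1/z<Q$.

Let $\sigma_x$ be the law of $x(X)$ for $X$ uniform in the set $\Lambda$ of this structure. Two independent words of $\Lambda$ agree on an expected fraction
$$\mathbf E_x\sum_b\sigma_x(b)^2\ge\mathbf E_x\,\sigma_x(L_x)^2/h=1/h-o(1)$$
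of the coordinates. They coincide with probability $1/\#\Lambda=o(1)$. Hence $\delta\le1-1/h$, contrary to (0.2). ∎

## 4. Spoiling up to the Gilbert–Varshamov bound

**4.1. Proof of Theorem 0.3.** Decreasing $\delta$ while keeping (0.2), we may assume $\delta<1-1/Q$.

*(a) Constants.* For $0<z\le1-\delta'$ put
$$f(z)=(1-\delta')\log\frac{1-\delta'}z+\delta'\log\frac{\delta'}{1-z}.$$
As a function of $t=\log(1/z)$, it is convex and nonnegative, and it vanishes at the left endpoint of its domain. Hence $f/t$ increases with $t$. At $z=1/Q$ this ratio equals $1-H_Q(\delta')>R'$. So there are $\zeta>0$ and $z_0$, with $1/Q<z_0<\min(1-\delta,1-\delta')$, such that
$$f(z)+R'\log z\ge\zeta\qquad(1/q\le z\le z_0). \tag{4.1}$$

Take $\gamma,\eta_0$ from Theorem 3.4, and put
$$\varepsilon=\gamma/(4\log q),\qquad \xi=\min(\gamma,\varepsilon\zeta)/4 .$$
Choose a partition $1/q=y_0<\dots<y_l=1-\delta$ containing $z_0$, with $y_{j+1}\le e^\xi y_j$.

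Fix $\eta\le\eta_0$ small in terms of all these constants. By Lemma 1.2, we may replace the code by an $\eta$-diffuse shortening of length $n$ and dimension $r$, where $r/k$ is bounded below. Any $\lfloor r/2\rfloor$ coordinates span a subspace of measure $\le\eta$, so $n\ge\lfloor r/2\rfloor/\eta$.

*(b) The random minor.* Put $k'=\lceil\varepsilon r\rceil$ and $n'=\lfloor k'/R'\rfloor$. Choose uniformly a pair of disjoint coordinate sets $T,W$ of sizes $r-k'$ and $n'$. There is room for them because $\eta$ is small. We shorten on $T$ and then retain only $W$.

Put a nonzero word $c$ in class $j$ if $y_j<z(c)\le y_{j+1}$. Include the words with $z(c)\le y_0$ in class $0$. Class $j$ has at most $y_j^{-r}e^{\xi r}$ members. This is trivial for $j=0$ and follows from Lemma 1.3 otherwise. Write $y=y_{j+1}$. Each member vanishes on $T$ with probability at most $y^{r-k'}$.

If $y_j\ge z_0$, Theorem 3.4 bounds the expected number of members vanishing on $T$ by
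$$y^{-k'}e^{(\xi-\gamma)r}\le q\,e^{-\gamma r/2}.$$

Otherwise $y\le z_0$. Fix a member and condition on a set $T$ where it vanishes. Its density of zeros outside $T$ is at most $y$. By Hoeffding's bound for sampling without replacement ([Hoe], Theorem 1 and §6), its weight on $W$ is $\le\delta'n'$ with probability at most $e^{-n'f(y)}$. Since $k'\le R'n'+1$, (4.1) bounds the expected number of members with both properties by
$$y^{-k'}e^{2\xi r-n'f(y)}\le q\,e^{2\xi r-\zeta n'}\le q\,e^{-\varepsilon\zeta r/2}.$$

The number of classes is fixed. So for large $r$, some choice of $T,W$ avoids all these events. The shortening on $T$ then has dimension $\ge k'$ and relative distance $\ge1-z_0>\delta'$. All its nonzero words have weight $>\delta'n'$ on $W$. Restriction to $W$ is therefore injective, and its image has rate $\ge k'/n'\ge R'$. ∎

**4.2. Proof of Theorem 0.4(i).** We first show that, for any subfield order $Q$,
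$$\theta(\mathcal C)>1-1/Q'\ \text{ for all subfield orders }Q'<Q\quad\Longrightarrow\quad G_Q\subset U(\mathcal C). \tag{4.2}$$
Choose $0<\delta<\theta(\mathcal C)$ satisfying (0.2). Infinitely many $C_i$ have minors of relative distance $\ge\delta$ and dimension at least a fixed multiple of $n_i$. Applying Theorem 0.3 to them shows that every interior point of $G_Q$ is attained.

The asymptotic Plotkin bound gives $\theta(\mathcal C)\le1-1/q$. Let $Q$ be the least subfield order with $\theta(\mathcal C)\le1-1/Q$. By (4.2), $G_Q\subset U(\mathcal C)$, which forces $\theta(\mathcal C)=1-1/Q$. ∎

Corollary 0.4.1 follows from (0.1), (4.2) and Theorem 0.4(ii), which we prove next.

## 5. Limits of spoiling: examples and unsolved problems

The typical minimum distance of a random linear code is known very precisely [HHLT]. To treat all minors at once, we need an estimate far in the tail. We add generators one at a time, as in the usual construction of linear covering codes ([CHLL], Chapter 12).

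**5.1. Lemma.** *Let $R,\delta>0$ and $(R,\delta)\notin G_Q$. There is $c>0$ such that, for large $N$ and $RN\le K\le N$, a uniformly random $K$-dimensional subspace of $\mathbf F_Q^N$ has distance $\ge\delta N$ with probability at most $e^{-cN^2}$.*

**Proof.** We may assume $\delta\le1-1/Q$. Choose $0<\rho<\delta$ with $1-H_Q(\rho)<R$. Put $\tau=\delta-\rho$ and $b=e^{-\tau^2N/2}$.

Let $v_1,\dots,v_K$ be independent uniform vectors. They are linearly independent with probability at least $1/4$, and in that case their span is uniform. Let $Y_j$ be the set of points within distance $\rho N$ of the span of $v_1,\dots,v_j$, and let $y_j$ be its density. Call step $j+1$ *exceptional* in either of two cases:

(a) $y_j\ge b$, and $v_{j+1}$ is at distance $\ge\tau N$ from $Y_j$;

(b) $y_j<b$, and $y_{j+1}<(Q-1/N)y_j$.

By the bounded differences inequality [McD], two sets at distance $\ge\tau N$ have densities whose product is at most $e^{-\tau^2N}$. So (a) has probability at most $b$, given the past.

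The set $Y_{j+1}$ is the union of the $Q$ translates $Y_j+av_{j+1}$. Any two of them intersect in expected density $y_j^2$. By inclusion–exclusion and Markov's inequality, (b) has probability at most $Q^2Nb$, given the past.

Suppose the vectors are linearly independent and span a code of distance $\ge\delta N$. Then $v_{j+1}$ is always at distance $\ge\tau N$ from $Y_j$. Every nonexceptional step thus multiplies the density by at least $Q-1/N$. But $y_0=Q^{-(1-H_Q(\rho))N+o(N)}$ and $y_K\le1$. So at least $c_1N$ steps are exceptional, for a fixed $c_1>0$. This has probability at most $2^N(Q^2Nb)^{c_1N}$. ∎

**5.2. Proof of Theorem 0.4(ii).** Write $P=tP_0$, where $0<t\le1$ and $P_0=(R_0,\delta_0)$ lies on the curve $R=1-H_Q(\delta)$ bounding $G_Q$. Let $C$ be a uniformly random subspace of $\mathbf F_Q^n$ of dimension $\lfloor R_0n\rfloor$.

For fixed disjoint $T,W$, consider the minor obtained by shortening on $T$ and retaining $W$. Its law is invariant under $GL(\mathbf F_Q^W)$, so it is uniform given its dimension. There are $3^n$ choices of $T,W$.

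Fix $(R,\delta)\notin G_Q$ with positive coordinates. By Lemma 5.1, there is $M$ such that, with probability tending to $1$, no minor of length $\ge M\sqrt n$ has rate $\ge R$ and relative distance $\ge\delta$. Together with Varshamov's lower bound, this also shows that the code point of $C$ tends to $P_0$ in probability. A diagonal choice over rational $(R,\delta)$ gives a sequence with limit $P_0$ and spoiling domain inside $G_Q$.

Append zero coordinates to move the limit to $P$. This does not enlarge the spoiling domain. Finally, extend scalars to $\mathbf F_q$. This preserves length, dimension and distance, and commutes with taking minors. ∎

Taking $P$ close to $(0,1-1/Q)$ shows that every subfield order occurs in Theorem 0.4(i).

**5.3. Proof of Theorem 0.4(iii).** Given $\theta\in(0,1-1/q]$, choose a distribution $\sigma$ on the alphabet with $1-\sum_b\sigma(b)^2=\theta$. Form $\lceil e^{\rho n}\rceil$ words of length $n$, with all letters independent of law $\sigma$. For small fixed $\rho>0$, Hoeffding's inequality shows that their pairwise distances are all $\ge\theta n/2$ with probability tending to $1$. Fix a small $\varepsilon>0$.

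*Upper bound.* Fix disjoint $T,W$ with $\#W\ge\sqrt n$, and a pattern of letters on $T$. Condition on all letters in $T$. If at least $n^2$ words have this pattern, form $\lfloor n^2/2\rfloor$ disjoint pairs of them. For large $n$, each pair independently has relative distance in $(0,\theta+\varepsilon]$ on $W$ with probability at least $1/2$.

There are at most $(q+2)^n$ choices of $T$, $W$ and the pattern. Hence, with probability tending to $1$, every minor of length $\ge\sqrt n$ with at least $n^2$ words has relative distance $\le\theta+\varepsilon$.

*Lower bound.* Fix a letter $b$ with $0<\sigma(b)<1$, and assume $\varepsilon<\rho\le\frac12\log(1/\sigma(b))$. Prescribe $b$ on the first $\lfloor(\rho-\varepsilon)n/\log(1/\sigma(b))\rfloor$ coordinates. With probability tending to $1$, exactly $e^{\varepsilon n+o(n)}$ words remain. Their letters on the other coordinates, at least $n/2$ in number, are still independent. By Hoeffding's inequality, this minor has relative distance $\ge\theta-2\sqrt\varepsilon$ with probability tending to $1$.

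A diagonal choice over $\varepsilon\to0$, followed by passage to a subsequence with convergent code points, gives $\theta(\mathcal C)=\theta$. ∎

**5.4. Problem.** *Let $p$ be the characteristic of $\mathbf F_q$. If a good linear sequence over $\mathbf F_q$ has $\theta(\mathcal C)=1-1/p$, must its limit lie on or below the asymptotic bound $\alpha_p^{lin}$ for linear codes over $\mathbf F_p$?*

By extension of scalars, every point with positive coordinates on or below this bound is the limit of such a sequence. By (0.1), all such limits satisfy the $p$-ary Plotkin bound. A positive answer would identify the graph of $\alpha_p^{lin}$ as the exact boundary of the lowest phase.

**5.5. Problem.** *Find explicit estimates for the constant $c$ in Theorem 0.3, especially as $\delta$ decreases to a threshold $1-1/Q'$.*
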